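# Random feedback weights impose compressed sensing on nonlinear bottleneck networks with linear relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a network by returning errors through fixed random weights. It often matches backpropagation but fails at narrow layers. Here we identify what it learns in deep nonlinear networks whose linear bottleneck receives errors through a fixed matrix $B$. We assume a linear relay: the projected target $By^*$ can be read out linearly before the bottleneck, and the bottleneck activity after it, as in an autoencoder with skip connections on each side. Suppose that the other hidden weights are bounded, the decoder includes a universal set of fixed features, and learning rates are small and decrease slowly to zero. Then, from every initialization, the time-averaged loss becomes at most that of the Bayes estimator $E[y^*\mid By^*]$. If the encoder is smooth, the inputs have a density, and $By^*$ has regular connected level sets, the output converges to this estimator in time-averaged mean square. For linear targets and densities bounded below on a convex body, the same floor on the loss holds in fully plastic rectifier networks with enough linear neurons in each layer. In the first setting, order $q\log\Lambda$ bottleneck neurons suffice to match, at fixed accuracy, any network with a code in the unit ball of $\mathbb R^q$ and a $\Lambda$-Lipschitz decoder. For some data, every fixed feedback matrix needs that many.

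---

Backpropagation (backprop) requires a feedback pathway that copies the forward weights, which is hard to reconcile with anatomy [2]. Lillicrap, Cownden, Tweed and Akerman [1] found that fixed random feedback often works as well, and called the resulting algorithm feedback alignment. They proved convergence for one linear hidden layer started at zero, and left the nonlinear case open. They also reported a conspicuous failure. A wide autoencoder learned better with random feedback than with backprop, but with a bottleneck of ten neurons the errors were 30.2 and 8.6, respectively. They suggested that the algorithm needs redundancy in the forward pathway. Separately, they gave evidence that the forward weights come to act as a pseudoinverse of the feedback.

Later experiments confirmed the difficulty with bottlenecks [3,4] and tied other failures to low-dimensional updates [5]. Convergence has been proved for one linear hidden layer from arbitrary weights [6], for deep linear networks with diagonal structure [7], and for very wide two-layer networks in the kernel regime [8]. Further nonlinear analyses give equations for the course of learning [9] and conservation laws [10].

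The closest result to ours is due to Garg and Vempala [11]. They showed that the stationary points of a linear bottleneck are least-squares fits from a random projection of the target, deduced a separation from gradient descent, and asked about nonlinear networks. The linear autoencoder with one hidden neuron had been solved in ref. 6, and ref. 12 treats low-rank feedback in linear networks. These results do not say whether a nonlinear encoder can escape the random projection, or whether a nonlinear decoder learns to exploit it.

Here we answer both questions for networks with a linear relay. Under the conditions given below, the encoder does not escape the projection, however deep it is, and the decoder learns to invert it optimally. This connects the bottleneck failure to the pseudoinverse, and it determines how much redundancy such networks need.

## Results

**Feedback alignment decreases a distance.** Consider a network with a linear bottleneck of $k$ neurons,

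$$h=A\,\phi(x,\theta),\qquad y=W\,\psi(h,\omega). \tag{1}$$

The features $\phi$ and $\psi$ come from nonlinear subnetworks of any depth, with bounded weights $\theta$ and $\omega$. The error is $e=y^*-y$, and the bottleneck receives the teaching signal $\delta=Be$. We call $h$ the *code* and $s=By^*$ the *sketch* of the target.

The network has a *linear relay* if there are fixed matrices with $A^*\phi=s$ and $P\psi=h$. The learning rule does not know these matrices. In an autoencoder, it is enough to connect the input directly to the bottleneck and the bottleneck directly to the output.

The updates of feedback alignment are not a gradient [1], but with a relay they decrease

$$H=|A-A^*|^2+|BW-P|^2. \tag{2}$$

To first order in the learning rate $\eta$, one example changes $H$ by

$$2\eta\,\delta\cdot(h-s)+2\eta\,\delta\cdot(By-h)=-2\eta|\delta|^2 .$$

The code cancels, and no derivative of the decoder appears. With small learning rates the teaching signal therefore dies away, however the forward and feedback weights were initially aligned.

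**The network learns to invert its feedback.** The best estimate of the target from its sketch, and the error of that estimate, are

$$m=E[\,y^*\mid By^*\,],\qquad \mathcal E(B)=E|y^*-m|^2 .$$

This is the Bayes-optimal decoder for compressed sensing with measurement matrix $B$.

Suppose that, besides the relay, the decoder includes a universal set of fixed features and the encoder is trained by signals derived from $\delta$. With small learning rates that decrease slowly to zero, the limiting time-averaged loss is then at most $\mathcal E(B)$ (Theorem 1b). This holds for online learning, from every initialization, for every compactly supported input distribution.

**A nonlinear encoder does not improve on the sketch.** When $\delta$ vanishes, the sketch is a function of the code. Both have $k$ coordinates, so a smooth code has no direction left in which to represent anything else. The difficulty is that $\delta$ vanishes only in the limit. Meanwhile the output weights may grow without bound and amplify faint traces of other information.

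We exclude this when the encoder is smooth, the inputs have a density, and the sketch has regular connected level sets. The limiting time-averaged loss is then at least $\mathcal E(B)$ (Theorem 1c). This floor holds even if the bounded weights $\theta$ and $\omega$ are trained by exact backprop. Under both sets of conditions,

$$y\;\longrightarrow\;E[\,y^*\mid By^*\,]$$

in time-averaged mean square. The limit does not depend on the depth, the nonlinearities or the initial weights.

**The floor persists when all weights are plastic and unbounded.** We next consider finite layered networks with no skip connections, fixed features or weight bounds, trained in continuous time. Each layer has enough linear neurons to carry its teaching signal, and layers other than the bottleneck and output may have any number of rectifiers.

For a linear target with a full-rank sketch, and an input density bounded below on a convex body, the limiting time-averaged loss lies between $\mathcal E(B)$ and the error of the best linear decoder of the sketch (Theorem 2). Weights may diverge here, so the proof uses topological degree. For an autoencoder with rotationally symmetric inputs the two bounds agree, and the output converges in time average to $B^+Bx$. The pseudoinverse proposed in ref. 1 thus appears as the exact limit of a deep nonlinear network.

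**Random feedback costs a logarithmic factor in width.** In the setting of Theorem 1, questions about learning become questions about $\mathcal E(B)$. We answer them with arguments adapted from compressed sensing [13–17] (Theorem 3).

For Gaussian $B$, the error is zero once $k$ exceeds the box dimension of the set of targets. More generally, take any network with a code in the unit ball of $\mathbb R^q$ and a $\Lambda$-Lipschitz decoder, however it was found. Gaussian feedback matches its loss in expectation, to fixed accuracy, with order $q\log\Lambda$ bottleneck neurons.

The logarithm cannot be removed by choosing $B$ well. For example, there is a distribution in 600 dimensions, of total variance at most 1.01, that a tanh autoencoder with a relay and one bottleneck neuron reconstructs with loss below 0.02. Gradient flow from these weights keeps the loss below 0.02. Feedback alignment from the same weights, with small learning rates, bounded hidden weights and any non-zero $B$, has limiting time-averaged loss at least 0.99.

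## Discussion

In the networks studied here, the feedback weights decide what the bottleneck represents. For a linear autoencoder this can be repaired by taking the rows of $B$ to be the principal directions. Theorem 3 shows that no fixed choice of $B$ repairs it for nonlinear autoencoders in general. What matters is the complexity of the targets: a finite set of labels has dimension zero, whereas a set of images does not. This offers an account of why classification tolerates random feedback better than compression does.

The results have limits. They concern time averages, and we obtain a rate only for the teaching signal. Attaining the Bayes error uses fixed decoder features, and we have not shown that plastic features alone attain it. The floor uses connected level sets, which data on separated clusters need not have. The all-tanh autoencoder of ref. 1 has no exact relay, so our theorems do not literally cover that experiment. Finally, as in ref. 1, our teaching signals are not multiplied by the derivatives of downstream neurons. The variant that includes those factors remains open.

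## Methods

**Notation.** Inputs have law $\mu$ with compact support $K\subset\mathbb R^d$. The target $y^*:K\to\mathbb R^p$ is continuous, and $B$ is a fixed $k\times p$ matrix. We write $|\cdot|$ for Euclidean and Frobenius norms, and $E$ for expectation over $x\sim\mu$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

At time $t$ the network computes a function $y_t$. Its error is $e_t=y^*-y_t$, its teaching signal is $\delta_t=Be_t$, and its loss is $L_t=\|e_t\|^2$. The residual $r=y^*-m$ is bounded and satisfies $E[r\mid s]=0$. Hence

$$L_t=\mathcal E(B)+\|y_t-m\|^2-2(r,y_t). \tag{3}$$

The letter $C$ denotes constants that do not depend on time.

**Networks with bounded hidden weights.** In equation (1), $\theta$ and $\omega$ lie in compact subsets $\Theta$ and $\Omega$ of Euclidean spaces. The maps $\phi$ and $\psi$ are jointly Lipschitz on bounded sets. Their values lie in Euclidean spaces, or in separable Hilbert spaces for infinitely wide layers. Given independent inputs $x_t\sim\mu$, the updates are

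$$A_{t+1}=A_t+\eta_t\,\delta_t(x_t)\,\phi_t^T,\qquad W_{t+1}=W_t+\eta_t\,e_t(x_t)\,\psi_t^T, \tag{4}$$

where $\phi_t$ and $\psi_t$ are the features evoked by $x_t$. The weights $\theta$ and $\omega$ follow any measurable rule that does not use future inputs.

We put $\tau_N=\sum_{t<N}\eta_t$ and $\langle a\rangle_N=\tau_N^{-1}\sum_{t<N}\eta_t\,\mathbb E a_t$, where $\mathbb E$ averages over the training sequence. We use three conditions.

- **(C1) Relay.** There are $A^*$ and $P$ with $A^*\phi(x,\theta)=s(x)$ and $P\psi(z,\omega)=z$ for all $x\in K$, $z\in\mathbb R^k$, $\theta$ and $\omega$.
- **(C2) Universal decoder and driven encoder.** Call $V$ a *fixed readout* if $V\psi(z,\omega)\in\mathbb R^p$ does not depend on $\omega$. On every closed ball, fixed readouts approximate every continuous function uniformly. In addition, $|\theta_{t+1}-\theta_t|\le C\eta_t|\delta_t(x_t)|$.
- **(C3) Regularity.** The law $\mu$ has a density, and there is an open set $O\subset K$ with $\mu(O)=1$. The derivative $\nabla_x\phi$ exists and is continuous on $O\times\Theta$. On $O$, the derivative $\nabla s$ has rank $k$ and the level sets of $s$ are connected.

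**Networks that meet the conditions.** For a linear target, (C1) holds if $\phi$ includes $x$ and $\psi$ includes $z$. The inequality in (C2) holds for feedback alignment with weights clipped to a box, because every upstream teaching signal is a fixed linear function of $\delta$. Condition (C3) holds for an autoencoder with a tanh encoder if $B$ has rank $k$, $\mu$ has a density and $K$ is convex.

For nonlinear targets, include among the features on each side an infinite layer of rectifiers with fixed standard Gaussian weights. This layer maps $u$ to the function $w\mapsto\max(0,w\cdot(u,1))$ in Gaussian $L^2$. The map is Lipschitz, and it is continuously differentiable by dominated convergence. Integrating against $2w$ returns $(u,1)$. On any ball, its readouts are dense in the continuous functions [18] and include the restriction of every $C^\infty$ function on the whole space [19, Section 4]. It therefore supplies the universality in (C2), and it supplies (C1) for every such target.

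**Fully plastic networks.** Let $h_0=x$, $\bar h_l=(h_l,1)$ and $h_l=\sigma_l(W_l\bar h_{l-1})$ for $l=1,\dots,n$. Each neuron applies $\max(u,\alpha u)$, with its own $\alpha\in[0,1]$, and is called linear if $\alpha=1$. The output $y=h_n$ is linear.

Layer $l$ receives the teaching signal $C_le$, where $C_n=I$ and $C_l=B_lC_{l+1}$. A hidden layer $b$ has $k$ neurons, and $B=C_b$. The dynamics are

$$\dot W_l=E\big[(C_le\circ\sigma_l')\,\bar h_{l-1}^T\big]. \tag{5}$$

A solution is a locally absolutely continuous path that satisfies (5) almost everywhere, with any measurable choice of $\sigma'(0)\in[\alpha,1]$. Here $\langle a\rangle_\tau=\tau^{-1}\int_0^\tau a_t\,dt$. The relay takes the following form.

- **(C4)** The matrix $C_1$ has rank $k$. In every layer, the rows of $C_l$ that belong to linear neurons span the row space of $C_l$.

For Gaussian $B_l$ and $k\le p$, this holds almost surely if each layer up to $b$ has at least $k$ linear neurons and each later layer has at least $p$.

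## References

1. Lillicrap, T. P., Cownden, D., Tweed, D. B. & Akerman, C. J. Random synaptic feedback weights support error backpropagation for deep learning. *Nat. Commun.* **7**, 13276 (2016).
2. Grossberg, S. Competitive learning: from interactive activation to adaptive resonance. *Cogn. Sci.* **11**, 23–63 (1987).
3. Launay, J., Poli, I. & Krzakala, F. Principled training of neural networks with direct feedback alignment. arXiv:1906.04554 (2019).
4. Lansdell, B. J., Prakash, P. R. & Kording, K. P. Learning to solve the credit assignment problem. arXiv:1906.00889 (2019).
5. Boeshertz, G., Pascanu, R. & Clopath, C. Overcoming rank collapse in feedback alignment. arXiv:2606.11123 (2026).
6. Baldi, P., Sadowski, P. & Lu, Z. Learning in the machine: random backpropagation and the deep learning channel. *Artif. Intell.* **260**, 1–35 (2018).
7. Girotti, M., Mitliagkas, I. & Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815 (2021).
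8. Song, G., Xu, R. & Lafferty, J. Convergence and alignment of gradient descent with random backpropagation weights. arXiv:2106.06044 (2021).
9. Refinetti, M., d'Ascoli, S., Ohana, R. & Goldt, S. Align, then memorise: the dynamics of learning with feedback alignment. arXiv:2011.12428 (2020).
10. Robertson, Z. & Koyejo, O. Implicit regularization in feedback alignment learning mechanisms for neural networks. arXiv:2306.01870 (2023).
11. Garg, S. & Vempala, S. S. How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706 (2021).
12. Hanut, M. & Kadmon, J. Training large neural networks with low-dimensional error feedback. arXiv:2502.20580 (2025).
13. Wu, Y. & Verdú, S. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory* **56**, 3721–3748 (2010).
14. Bora, A., Jalal, A., Price, E. & Dimakis, A. G. Compressed sensing using generative models. *ICML* (2017).
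15. Jalal, A., Karmalkar, S., Dimakis, A. G. & Price, E. Instance-optimal compressed sensing via posterior sampling. *ICML* (2021).
16. Kamath, A., Price, E. & Karmalkar, S. On the power of compressed sensing with generative models. *ICML* (2020).
17. Liu, Z. & Scarlett, J. Information-theoretic lower bounds for compressive sensing with generative models. *IEEE J. Sel. Areas Inf. Theory* **1**, 292–303 (2020).
18. Leshno, M., Lin, V. Y., Pinkus, A. & Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Netw.* **6**, 861–867 (1993).
19. Bach, F. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* **18**(19), 1–53 (2017).
20. Herbster, M. & Warmuth, M. K. Tracking the best linear predictor. *J. Mach. Learn. Res.* **1**, 281–309 (2001).
21. Alexandrova, D. E., Bogachev, V. I. & Pilipenko, A. Yu. On the convergence of induced measures in variation. *Sb. Math.* **190** (1999).
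22. Deimling, K. *Nonlinear Functional Analysis*, Section 5 (Springer, 1985).

## Supplementary Note 1. Convergence to the Bayes decoder (Proof #1)

Fix any initial weights, and let $H_0$ be the initial value of (2). Let $\mathcal C\subset\mathbb R^k$ be the closed ball of radius $(|A^*|+\sqrt{H_0})\sup|\phi|$ about the origin. Let $\kappa$ bound $|\phi|^2+|\psi|^2$ for inputs in $K$ and codes in $\mathcal C$.

**Theorem 1.** *Consider the updates (4) under (C1). Let the learning rates be non-increasing, with $\eta_0\le1/(2\kappa)$, $\sum\eta_t=\infty$ and limit $\eta_\infty\ge0$.*

*(a) For every sequence of inputs in $K$, $H_t\le H_0$ and $\sum_t\eta_t|\delta_t(x_t)|^2\le H_0$.*

*(b) If (C2) holds, then $\limsup_N\langle L\rangle_N\le\mathcal E(B)/(1-\kappa\eta_\infty)$.*

*(c) If (C3) holds, then $\langle L-\|y-m\|^2\rangle_N\to\mathcal E(B)$. In particular, $\liminf_N\langle L\rangle_N\ge\mathcal E(B)$.*

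*Consequently, if (C1)–(C3) hold and $\eta_\infty=0$, then*

$$\langle L\rangle_N\to\mathcal E(B)\qquad\text{and}\qquad\langle\|y-m\|^2\rangle_N\to0 .$$

No bound on $A$ or $W$ is assumed. The matrix $B$ need not be random, and constant learning rates are allowed in (a)–(c).

*Proof of (a).* Suppose that $H_t\le H_0$. Then all codes at time $t$ lie in $\mathcal C$. Evaluating at $x_t$, condition (C1) gives $(A_t-A^*)\phi_t=h-s$ and $(BW_t-P)\psi_t=By-h$. These vectors sum to $-\delta$, so

$$H_{t+1}-H_t=-2\eta_t|\delta|^2+\eta_t^2|\delta|^2\big(|\phi_t|^2+|\psi_t|^2\big)\le-\eta_t|\delta|^2 .$$

Induction and summation prove (a). ∎

We record some consequences. Since $x_t$ is independent of the weights at time $t$, we have $\sum\eta_t\mathbb E\|\delta_t\|^2\le H_0$. Applying Cauchy–Schwarz to the tails of this convergent series gives

$$\langle\|\delta\|^2\rangle_N\le H_0/\tau_N,\qquad \mathbb E\sum_{t<N}\eta_t|\delta_t(x_t)|=o(\sqrt{\tau_N}). \tag{6}$$

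For any $V$, put $e^V=y^*(x_t)-V\psi_t$ and $e=e_t(x_t)$. Then

$$\begin{aligned}|W_{t+1}-V|^2-|W_t-V|^2&=2\eta_t\,e\cdot(e^V-e)+\eta_t^2|e|^2|\psi_t|^2\\&\le\eta_t|e^V|^2-\eta_t(1-\kappa\eta_t)|e|^2.\end{aligned} \tag{7}$$

Summing with $V=0$ gives

$$|W_N|^2\le C(1+\tau_N),\qquad \langle\|y\|^2\rangle_N\le C, \tag{8}$$

where the first bound holds for every input sequence.

Finally, write $f_t=A_t\phi(\cdot,\theta_t)$ and $G_t=BW_t\psi(\cdot,\omega_t)$, so that $\delta_t=s-G_t\circ f_t$. By (a), $BW_t$ is bounded. Hence all $G_t$ belong to one deterministic class $\mathcal G$ of functions on $\mathcal C$, with a common bound and a common Lipschitz constant.

*Proof of (b).* We compare $W_t$ with a readout that is switched only occasionally, as in tracking bounds for linear prediction [20].

Fix $\varepsilon>0$. Lipschitz functions are dense in $L^2$ of the law of $s$, so there is a Lipschitz $\gamma:\mathbb R^k\to\mathbb R^p$ with $\|y^*-\gamma\circ s\|\le\sqrt{\mathcal E(B)}+\varepsilon$. By Arzelà–Ascoli and (C2), there is a finite set $\mathcal V$ of fixed readouts such that every $\gamma\circ G$, $G\in\mathcal G$, is uniformly within $\varepsilon$ of one of them on $\mathcal C$.

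Put $\rho_t(V)=\|y^*-V\psi(f_t)\|$. The triangle inequality gives

$$\min_{V\in\mathcal V}\rho_t(V)\le\sqrt{\mathcal E(B)}+2\varepsilon+\operatorname{Lip}(\gamma)\|\delta_t\| .$$

By (4), (C2) and the bound on $A_t$, we have $\sup_K|f_{t+1}-f_t|\le C\eta_t|\delta_t(x_t)|$. Each $\rho_t(V)$ therefore changes by at most $C\eta_t|\delta_t(x_t)|$ in one step. Constants may now depend on $\varepsilon$.

Let $V_0$ minimize $\rho_0$ over $\mathcal V$. Keep $V_t=V_{t-1}$ unless $\rho_t(V_{t-1})$ exceeds the minimum by more than $\varepsilon$, and in that case switch to a minimizer. The choice of $V_t$ does not depend on $x_t$. Between switches, the gap to the minimum must grow from zero to more than $\varepsilon$. The number $S_N$ of switches before time $N$ thus satisfies

$$S_N\le C\sum_{t<N}\eta_t|\delta_t(x_t)|,$$

and $\mathbb ES_N=o(\sqrt{\tau_N})$ by (6).

Now sum (7) with $V=V_t$. The left side telescopes except at switches. By (8), each switch contributes at most $C(1+\sqrt{\tau_N})$, so their expected total is $o(\tau_N)$. Taking expectations,

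$$\sum_{t<N}\eta_t(1-\kappa\eta_t)\,\mathbb EL_t\le\sum_{t<N}\eta_t\,\mathbb E\Big(\sqrt{\mathcal E(B)}+3\varepsilon+\operatorname{Lip}(\gamma)\|\delta_t\|\Big)^2+o(\tau_N).$$

Dividing by $\tau_N$ and using (6) yields

$$(1-\kappa\eta_\infty)\limsup_N\langle L\rangle_N\le\big(\sqrt{\mathcal E(B)}+3\varepsilon\big)^2. \tag{9}$$

Let $\varepsilon\to0$. ∎

For (c) we need two lemmas. The first is a special case of a theorem in ref. 21.

**Lemma 1.** *Let $f_j\to f$ in $C^1$ on compact subsets of $O$, where $f:O\to\mathbb R^k$ has a derivative of rank $k$ everywhere. For every integrable $\rho$, the images of the signed measure $\rho\,dx$ under $f_j$ converge in total variation to its image under $f$.*

*Proof.* Taking images does not increase total variation. By approximation and a partition of unity, we may assume that $\rho$ is continuous and compactly supported in a small open ball.

Choose a linear $\pi:\mathbb R^d\to\mathbb R^{d-k}$ such that $\Phi=(f,\pi)$ has an invertible derivative $J$ at the centre. If the ball is small and $j$ is large, the derivatives of $\Phi$ and $\Phi_j=(f_j,\pi)$ differ from $J$ by less than half its smallest singular value. These maps are then uniformly bi-Lipschitz diffeomorphisms of the ball onto their images.

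The image densities $(\rho/|\det\nabla\Phi_j|)\circ\Phi_j^{-1}$, extended by zero, are uniformly bounded and supported in one bounded set. They converge pointwise to the density for $\Phi$, and hence in $L^1$. Integrate out the last $d-k$ coordinates. ∎

**Lemma 2.** *Assume (C1) and (C3). For each $\varepsilon>0$ there is an $\varepsilon'>0$ such that every setting of the weights with $H\le H_0$ and $\|\delta\|\le\varepsilon'$ satisfies $\|E[r\mid h]\|\le\varepsilon$.*

*Proof.* Take a sequence of weights with $H\le H_0$ and $\|\delta_j\|\to0$. It suffices to find a subsequence along which $\|E[r\mid f_j]\|\to0$.

Pass to a subsequence on which $\theta_j\to\theta$, the $k$ rows of $A_j$ converge weakly to those of some $A$, and $G_j\to G$ uniformly on $\mathcal C$. A bounded, weakly convergent sequence of functionals converges uniformly on compact sets. Hence $f_j\to f=A\phi(\cdot,\theta)$ uniformly on $K$, and in $C^1$ on compact subsets of $O$. Since $\|\delta_j\|\to0$ and $K$ is the support of $\mu$, continuity gives $G\circ f=s$ on $K$.

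Suppose that $x\in O$ and $\nabla f(x)v=0$. Because $G$ is Lipschitz,

$$|s(x+\lambda v)-s(x)|\le C|f(x+\lambda v)-f(x)|=o(\lambda).$$

Thus $\ker\nabla f\subset\ker\nabla s$. The first space has dimension at least $d-k$ and the second has dimension $d-k$, so they are equal.

It follows that $\nabla f$ has rank $k$, and that $f$ is constant on each level set of $s$ in $O$, because these sets are connected $C^1$ manifolds. As $s$ is an open map, $f$ is a continuous function of $s$ on $O$. Therefore $E[r\mid f]=0$.

Apply Lemma 1 to each coordinate of $r\,d\mu$. The total variation of its image under $f_j$ is the $L^1(\mu)$ norm of that coordinate of $E[r\mid f_j]$, and its image under $f$ is zero. So $E[r\mid f_j]\to0$ in $L^1$. Since $r$ is bounded, the convergence also holds in $L^2$. ∎

*Proof of (c).* The output is a function of the code, so $(r,y_t)=(E[r\mid f_t],y_t)$. Lemma 2 gives

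$$|(r,y_t)|\le\big(\varepsilon+\|r\|\,\|\delta_t\|/\varepsilon'\big)\|y_t\| .$$

By Cauchy–Schwarz, (6) and (8), $\limsup_N\langle|(r,y)|\rangle_N\le C\varepsilon$, with $C$ independent of $\varepsilon$. Equation (3) now proves (c). The final assertion of the theorem follows from (b) and (c). ∎

Finite networks achieve any prescribed accuracy. Take a linear target, a relay made of direct connections, and an encoder that obeys the inequality in (C2). Add to $\psi$ the features $M^{-1/2}\max(0,w_i\cdot(z,1))$, $i\le M$, with zero initial output weights, where $(w_i)$ is dense in the unit sphere. Then $H_0$, $\mathcal C$, $\kappa$ and $\mathcal G$ can be chosen independently of $M$. The spans of these features increase and have dense union [18], so $\mathcal V$ can be chosen within one of them. For each $\varepsilon$, inequality (9) therefore holds for all large $M$, and the proof of (c) is unchanged.

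## Supplementary Note 2. The floor in fully plastic networks (Proof #2)

**Theorem 2.** *Assume (C4). Let $y^*=Tx$, with $BT$ of rank $k$. Let $K$ be a convex body on which $\mu$ has a density bounded below by a positive constant. Then every solution of (5) on $[0,\infty)$ satisfies $\langle L-\|y-m\|^2\rangle_\tau\to\mathcal E(B)$ and*

$$\mathcal E(B)\le\liminf_\tau\langle L\rangle_\tau\le\limsup_\tau\langle L\rangle_\tau\le\min_{D\in\mathbb R^{p\times k}}\|y^*-Ds\|^2 .$$

*If $m$ is linear in $s$, then $\langle\|y-m\|^2\rangle_\tau\to0$. This applies when $T=I$ and $\mu$ is rotationally symmetric, in which case $m=B^+Bx$.*

The depth, the initial weights and the number of rectifiers are arbitrary. The estimates below also exclude blow-up in finite time.

**Lemma 3.** *We have $\int_0^\infty\|\delta_t\|^2dt<\infty$, and $\langle\|y\|^2\rangle_\tau$ is bounded for $\tau\ge1$. The function $\delta_t$ is Lipschitz with constant $\Lambda_t=C(1+t)^{1-2^{-n}}\ge1$. In particular, $\langle\Lambda\|\delta\|^2\rangle_\tau\to0$.*

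*Proof.* The row spaces of the $C_l$ increase with $l$, and by (C4) the first equals that of $B$. We can therefore choose $R_l$ with $R_lC_l=B$, whose non-zero columns all belong to linear neurons. In particular, $R_n=B$.

Put $z_0=s$ and $z_l=R_lh_l=R_lW_l\bar h_{l-1}$. Then $z_{l-1}=P_l\bar h_{l-1}$ for a fixed matrix $P_l$, and $R_l\dot W_l=E[\delta\,\bar h_{l-1}^T]$. Hence

$$\frac{d}{dt}\sum_{l=1}^n|R_lW_l-P_l|^2=2\sum_{l=1}^n(\delta,z_l-z_{l-1})=2(\delta,By-s)=-2\|\delta\|^2,$$

which proves the first claim.

For any fixed matrix $Q$,

$$\frac{d}{dt}|QW_n|^2=2(Qe,Qy)\le\|Qy^*\|^2-\|Qe\|^2. \tag{10}$$

With $Q=I$, this gives the second claim and $|W_n|^2\le C(1+t)$.

For $l<n$, use (C4) to write $C_l=J_lC_{l+1}$, where the non-zero columns of $J_l$ belong to linear neurons. Then $J_l\dot W_{l+1}=E[C_le\,\bar h_l^T]$. Without its last column, this matrix has trace $(C_le,h_l)$. Since $u\sigma'(u)=\sigma(u)$, that trace also equals $\frac12\frac{d}{dt}|W_l|^2$. Integration gives

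$$|W_l|^2\le C(1+|W_{l+1}|),$$

a version of the conservation laws in refs 1 and 10. It follows that $|W_l|\le C(1+t)^{2^{l-n-1}}$. The product of these bounds controls the Lipschitz constant of the network, and the exponents sum to $1-2^{-n}$. Finally, $\langle\Lambda\|\delta\|^2\rangle_\tau\le C\Lambda_\tau/\tau\to0$. ∎

The next lemma replaces Lemma 2 and assumes no bound on individual weights. It uses the following consequence of Leray's product formula for the Brouwer degree [22]. Let $U\subset\mathbb R^k$ be an open ball, and let $F:\bar U\to\mathbb R^k$ and $G:\mathbb R^k\to\mathbb R^k$ be continuous. If $G\circ F$ has no zero on $\partial U$ and $\deg(G\circ F,U,0)\ne0$, then some $z$ satisfies $G(z)=0$ and $\deg(F,U,z)\ne0$.

**Lemma 4.** *Let $y_j$ be computed by networks with one fixed architecture as above, with $\sup_j\|y_j\|<\infty$. Suppose that $\delta_j=s-By_j$ is $\Lambda_j$-Lipschitz, where $\Lambda_j\ge1$ and $\Lambda_j\|\delta_j\|^2\to0$. Then $(r,y_j)\to0$.*

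*Proof.* It suffices to show that every subsequence has a further subsequence with this property. Write $y_j=g_j\circ f_j$, where $f_j$ is the code and $g_j$ the decoder, and put $S=BT$.

*Step 1: the outputs converge.* For each assignment of signs to the neurons, consider the inputs in $K$ at which all pre-activations weakly have those signs. By induction on the layer, this cell is compact and convex, and $y_j$ is affine on it. The cells cover $K$, and their number does not depend on $j$.

Pass to a subsequence on which each cell is always empty or converges in the Hausdorff metric. The limits are convex and cover $K$, so the union $O$ of their interiors has full measure. By convexity, a compact subset of the interior of a limit cell lies in the corresponding cell for all large $j$.

An affine map that is bounded in $L^2$ on a fixed ball has bounded coefficients. Along a further subsequence, therefore, $y_j$ converges locally uniformly on $O$ to a continuous function $y_\infty$. Boundedness in $L^2$ gives $(r,y_j)\to(r,y_\infty)$.

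*Step 2: $\delta_j$ is uniformly small away from a set of codimension two.* Fix a cell, a coordinate $i$, a sign, and $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. The points of the cell with $\pm\delta_{j,i}\ge\varepsilon$ form a compact convex set $Z_j$. By a diagonal argument, we may assume that each of these countably many sequences is eventually empty or converges.

Suppose that one limit has dimension at least $d-1$. Choose $d$ affinely independent points in it, approximate them by points of $Z_j$, and add a fixed apex in $K$ outside their affine hull. The resulting simplices lie in $K$, have volumes bounded below, and have their bases in $Z_j$.

Put $\lambda_j=\min\{1,\varepsilon/(2\Lambda_j\operatorname{diam}K)\}$. The points of the simplex whose barycentric weight on the apex is at most $\lambda_j$ make up a fraction $1-(1-\lambda_j)^d\ge\lambda_j$ of its volume. They lie within $\varepsilon/(2\Lambda_j)$ of $Z_j$, so $|\delta_j|\ge\varepsilon/2$ there. Thus $\Lambda_j\|\delta_j\|^2$ is bounded below by a positive constant, a contradiction.

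Every limit therefore has dimension at most $d-2$. For a fixed cell, coordinate and sign, the limits increase as $\varepsilon$ decreases, so they all lie in one affine subspace of dimension at most $d-2$. Let $Z$ be the union of these finitely many subspaces. Then $\delta_j\to0$ uniformly on compact subsets of $K\setminus Z$.

*Step 3: inputs with the same sketch have neighbours with the same code.* For almost every $u\in\mathbb R^k$, each subspace in $Z$ either misses $S^{-1}(u)$ or meets it in codimension at least two. Indeed, if $S$ does not map the subspace onto $\mathbb R^k$, its image is a null set. Otherwise its fibres have dimension at most $d-2-k$. For such $u$, the set $(\operatorname{int}K\cap S^{-1}(u))\setminus Z$ is path connected.

Join two points $x,x'\in O$ of this set by a path $\pi(\lambda)$, $0\le\lambda\le1$, within it. Choose an open ball $U$ about $0\in\mathbb R^k$ so small that the compact tube

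$$\{\pi(\lambda)+S^+v:\ 0\le\lambda\le1,\ v\in\bar U\}$$

lies in $K\setminus Z$. Let $\varepsilon_j$ be the maximum of $|\delta_j|$ on the tube, so that $\varepsilon_j\to0$. Define

$$F_\lambda(v)=f_j(\pi(\lambda)+S^+v),\qquad G(z)=Bg_j(z)-u .$$

Since $SS^+=I$, we have $|G(F_\lambda(v))-v|\le\varepsilon_j$.

Take $j$ so large that $\varepsilon_j$ is less than the radius of $U$. Then no $G\circ F_\lambda$ vanishes on $\partial U$, and $\deg(G\circ F_0,U,0)=1$. The product formula gives a zero $z$ of $G$ with $\deg(F_0,U,z)\ne0$. No $F_\lambda$ takes the value $z$ on $\partial U$, so homotopy invariance gives $\deg(F_1,U,z)\ne0$.

Thus $F_0(v_j)=z=F_1(v_j')$ for some $v_j,v_j'\in U$. Since $G(z)=0$, both points have norm at most $\varepsilon_j$. Equal codes produce equal outputs, so

$$y_j(x+S^+v_j)=y_j(x'+S^+v_j').$$

By Step 1, $y_\infty(x)=y_\infty(x')$.

By Fubini's theorem, $y_\infty$ agrees almost everywhere with a function of $s$. Hence $(r,y_\infty)=0$. ∎

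*Proof of Theorem 2.* Fix $\varepsilon,M>0$. By Lemma 4, there is an $\varepsilon'>0$ such that $\|y_t\|\le M$ and $\Lambda_t\|\delta_t\|^2\le\varepsilon'$ imply $|(r,y_t)|\le\varepsilon$. At all times, therefore,

$$|(r,y_t)|\le\varepsilon+\|r\|\,\|y_t\|^2/M+\|r\|\,M\Lambda_t\|\delta_t\|^2/\varepsilon' .$$

Average, apply Lemma 3, and then let $M\to\infty$ and $\varepsilon\to0$. This gives $\langle|(r,y)|\rangle_\tau\to0$. Equation (3) yields the first assertion and the lower bound.

For the upper bound, use (10) with $Q=I-DB$. It gives $\limsup\langle\|Qe\|^2\rangle_\tau\le\|y^*-Ds\|^2$. Since $e=Qe+D\delta$ and $\langle\|\delta\|^2\rangle_\tau\to0$, the same bound holds for $\langle L\rangle_\tau$.

If $m$ is linear in $s$, the two bounds coincide, and the first assertion gives convergence to $m$. Under rotational symmetry, reversing the component of $x$ in $\ker B$ preserves both $\mu$ and $Bx$. Hence $E[x\mid Bx]=B^+Bx$. ∎

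## Supplementary Note 3. The width that random feedback needs (Proof #3)

This note concerns only $\mathcal E(B)$. Part (a) follows the dimension principle of ref. 13, part (b) the covering arguments of refs 14 and 15, and part (c) the information bounds of refs 15–17. We prove the forms that our application needs.

**Theorem 3.** *In (a) and (b), let $B$ have independent standard Gaussian entries.*

*(a) If $y^*(K)$ has upper box dimension less than $k$, then $\mathcal E(B)=0$ almost surely.*

*(b) Suppose that some encoder with values in the unit ball of $\mathbb R^q$, followed by a $\Lambda$-Lipschitz decoder, has loss $L^*$. Let $0<\varepsilon\le\frac12$ and $\beta>0$. If*

$$k\ge3+3\varepsilon^{-2}\big[q\log(1+2\Lambda/\beta)+\log(16/\varepsilon)\big],$$

*then the expectation of $\mathcal E(B)$ is at most $(1+5\varepsilon)(\sqrt{L^*}+\beta)^2$.*

*(c) For every $d$ there is an autoencoding task, with a continuous positive density on a closed ball in $\mathbb R^d$ and $E|x|^2\le1.01$, such that every matrix $B$ with $k$ rows has $\mathcal E(B)\ge1-6k/d$. Yet for every $q$, a continuous encoder into the unit ball of $\mathbb R^q$ and a decoder with Lipschitz constant $\Lambda=2^{1+d/q}$ achieve loss below $0.02$.*

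In (c), reaching $\mathcal E(B)\le\frac12$ requires $k\ge\frac{q}{12}\log_2(\Lambda/2)$. This matches (b), at fixed $\varepsilon$ and $\beta$, up to a constant factor when $\Lambda\ge4$.

*Proof of (a).* Choose $a$ strictly between the box dimension and $k$. Fix a target value $y$ and $\beta,R>0$. The target values at distance at least $\beta$ from $y$ can be covered by $O(\varepsilon^{-a})$ balls of radius $\varepsilon$ centred at such values.

If $|B|\le R$ and one of these values has sketch $By$, then some centre $c$ has $|B(c-y)|\le R\varepsilon$. This event has probability $O(\varepsilon^{k-a})$, which tends to zero with $\varepsilon$. Letting $\beta\to0$ and $R\to\infty$, we see that almost surely no other target value has sketch $By$. By Fubini's theorem, for almost every $B$ the sketch determines the target for $\mu$-almost every input. ∎

*Proof of (b).* Apply the decoder to a $(\beta/\Lambda)$-net of the unit ball to obtain $M\le(1+2\Lambda/\beta)^q$ codewords. The distance $\rho(x)$ from $y^*(x)$ to the nearest codeword satisfies $\|\rho\|\le\sqrt{L^*}+\beta$. Estimate $y^*$ by the codeword $c$ that minimizes $|s-Bc|$.

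Fix $x$. If $\rho=0$, the estimate is almost surely exact. Otherwise, let $v$ and $u$ be the differences between $y^*$ and, respectively, the nearest codeword and another codeword. Write $|u|=\rho\exp(a)$, and choose $\lambda$ so that $2\lambda\rho^2=(1-\exp(-2a))/2$. Markov's inequality for $\exp(\lambda|Bv|^2-\lambda|Bu|^2)$ gives

$$\Pr(|Bu|\le|Bv|)\le\big[(1-2\lambda|v|^2)(1+2\lambda|u|^2)+4\lambda^2(u\cdot v)^2\big]^{-k/2}\le(\cosh a)^{-k}.$$

By a union bound, the estimate errs by at least $\rho\exp(a)$ with probability at most $M(\cosh a)^{-k}$. Its expected squared error, divided by $\rho^2$, is therefore at most

$$\exp(2\varepsilon)+2M\int_\varepsilon^\infty\frac{\exp(2a)}{(\cosh a)^{k}}\,da\le\exp(2\varepsilon)+16M(\cosh\varepsilon)^{-(k-3)}\le1+5\varepsilon .$$

Here we used $\cosh a\ge\exp(a)/2$, $\log\cosh\varepsilon\ge\varepsilon^2/3$ and $\exp(2\varepsilon)\le1+4\varepsilon$. Average over $x$, and note that the Bayes estimator does at least as well. ∎

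*Proof of (c).* Begin with $x=(v+0.1\,\xi)/\sqrt d$, where $v$ is uniform on $\{-1,1\}^d$ and $\xi$ is an independent standard Gaussian vector. Then $E|x|^2=1.01$. Only the row space of $B$ matters, so we may take its rows to be orthonormal, reducing $k$ if necessary.

The Gaussian channel bound and the independence of the $v_i$ give

$$\sum_iI(v_i;Bx)\le I(v;Bx)\le\tfrac k2\log101 .$$

Pinsker's inequality gives $E\big(E[v_i\mid Bx]^2\big)\le2I(v_i;Bx)$. The component of $\xi$ in $\ker B$ is independent of $Bx$, so $E\big|E[\xi\mid Bx]\big|^2\le k$. Together these imply

$$E\big|E[x\mid Bx]\big|^2\le\frac kd\big(\sqrt{\log101}+0.1\big)^2\le\frac{6k}d .$$

The Bayes error is thus at least $1.01-6k/d$.

Now condition on $|x|\le R$, which does not increase $E|x|^2$. The Bayes estimator for the conditioned law has norm at most $R$. Using it for the original law shows that conditioning lowers the Bayes error by at most $4E[|x|^2;|x|>R]$. For large $R$ this is below $0.01$, uniformly in $B$.

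It remains to construct the autoencoder. By comparison of volumes, the unit ball of $\mathbb R^q$ contains $2^d$ points $z_v$ at mutual distances at least $2^{-d/q}$. Define

$$g(z)=\sum_v\frac{v}{\sqrt d}\,\max\big(0,\,1-\Lambda|z-z_v|\big).$$

The supports of the terms have disjoint interiors, so $g$ is $\Lambda$-Lipschitz. Encode $x$ by $z_{\operatorname{sign}x}$. The output is then the nearest scaled vertex, which has mean squared error at most $0.01$ before conditioning. For large $R$ the loss stays below $0.02$, and it remains so when the encoder is replaced by a sufficiently close continuous approximation in $L^2(\mu)$ with values in the ball. ∎

For the example in the Results, take $d=600$ and $q=k=1$. Approximate this encoder and decoder by tanh networks [18], and add the direct connections with zero weights. The loss is below $0.02$, and gradient flow cannot increase it. Conditions (C1) and (C3) hold for every non-zero $B$. Under feedback alignment with the learning rates of Theorem 1, part (c) of that theorem therefore gives $\liminf_N\langle L\rangle_N\ge0.99$.
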